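\documentclass[12pt, reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\E{{\mathbb{E}}}
\def\R{{\mathbb{R}}}
\def\F{{\mathcal{F}}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Consistent reconstruction with adaptive measurements]{Consistent reconstruction with adaptive measurements: \\ lower bounds and the longest-side rule}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Powell and Whitehouse showed that, for large $N$, consistent reconstruction recovers $x\in\R^d$ with mean squared error $O(d^3\delta^2/N^2)$ from $N$ measurements in uniformly random directions with i.i.d. uniform noise on $[-\delta,\delta]$.
We ask how far this can be improved when each unit-norm measurement vector may depend on all earlier observations and the estimator is arbitrary.
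For every $d$ and $N$ the order $d^3\delta^2/N^2$ is a minimax lower bound.
For any adaptive rule that is run indefinitely we prove the sharper bound
$\limsup_{N} N^2\,\E\|x-\widetilde{x}_N\|^2\geq \frac35 d^3\delta^2$ for almost every $x$.
An explicit adaptive rule has a consistent estimate whose mean squared error is exactly
$\frac13 d(d+1)(2d+1)\delta^2/((N+1)(N+2))$ for all $N\geq 2d$.
Thus the best asymptotic constant lies between $\frac35d^3$ and $(\frac23+o(1))d^3$ as $d\to\infty$.
The constant for the worst consistent estimate is determined up to a factor less than $3$ for large $d$.
The main tool is a cubic inequality between the information in one measurement and the variance that it removes.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that a signal $x\in\R^d$ is observed through the measurements
\begin{equation}\label{model}
q_n=\langle x,\varphi_n\rangle+\epsilon_n, \qquad n=1,2,\dots,
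\end{equation}
where the $\varphi_n$ are known unit vectors and the $\epsilon_n$ are independent and uniform on $[-\delta,\delta]$.
The signals that could have produced the first $N$ observations form the polyhedron
\begin{equation}\label{QN}
Q_N=\{u\in\R^d : |\langle u,\varphi_n\rangle-q_n|\leq\delta \hbox{ for } 1\leq n\leq N\}.
\end{equation}
A {\em consistent estimate} is a point of $Q_N$, and the largest error that such an estimate can make is
\begin{equation}\label{WN}
W_N=\sup\{\|u-x\| : u\in Q_N\}.
\end{equation}
Powell and Whitehouse \cite[Theorem 6.1]{PW} proved that if the $\varphi_n$ are i.i.d. and uniform on $\mathbb{S}^{d-1}$, then
\begin{equation}\label{PWbound}
\limsup_{N\to\infty}N^2\,\E W_N^2\leq K\delta^2 \qquad\hbox{with } K=2e^{12}d^3.
\end{equation}
Their lower bound on $K$ is linear in $d$, \cite[Corollary 3.4]{PW}.

One can try to improve \eqref{PWbound} by using a better estimator or better measurement vectors.
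The geometric approach of \cite{PW} suggests a third possibility.
There, $W_N$ is small once a sphere has been covered by random caps centered at the points $\pm\varphi_n$, and these centers are placed without regard to what is already covered.
The observer, however, knows $Q_{n-1}$ and can point $\varphi_n$ in a direction in which it is long.
With uniform noise this is a real advantage: a measurement changes a small polytope only with probability proportional to its width in the direction $\varphi_n$, so most measurements are wasted.
This article bounds what all three improvements can achieve together.

An {\em adaptive rule} is a sequence of measurable maps
$$\varphi_n=\varphi_n(\omega,q_1,\dots,q_{n-1})\in\mathbb{S}^{d-1},$$
where $\omega$ is a random seed.
An {\em estimator} $\widetilde{x}_N$ is any measurable function of $(\omega,q_1,\dots,q_N)$, consistent or not.
Deterministic frames and the random frames of \cite{PW} are special cases of adaptive rules.
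We write $\E_x$ for the expectation at a fixed signal $x$.
The signal (when it is random), the seed and the noise are mutually independent.

\subsection*{Overview and main results}
Let $K_d$ be the infimum of the numbers $K$ for which some adaptive rule and some estimators satisfy
$$\forall x\in\R^d,\qquad \limsup_{N\to\infty}N^2\,\E_x\|x-\widetilde{x}_N\|^2\leq K\delta^2,$$
and define $K_d^W$ in the same way with $W_N$ in place of $\|x-\widetilde{x}_N\|$.
We prove that for every $d\geq1$,
\begin{align}
\frac35\,d^3\ \leq\ &K_d\ \leq\ \frac{d(d+1)(2d+1)}{3}, \label{main1}\\
\left(\frac65+\frac{\pi}{6}\right)d^3\ \leq\ &K_d^W\ \leq\ \frac{7d(d+1)(2d+1)}{3}. \label{main2}
\end{align}
The lower bounds come from our first main result, Theorem \ref{lower-thm}.
The upper bounds come from our second, Theorem \ref{upper-thm}, which computes the exact error of the rule that always measures along the longest side of a box.
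As $d\to\infty$ the ratio of the two sides tends to $10/9$ in \eqref{main1} and to about $2.71$ in \eqref{main2}.
We do not determine either constant exactly.
For large $d$, neither upper bound can be reached with uniformly random vectors (Example \ref{compare-ex}).

The constants $K_d$ and $K_d^W$ concern one rule that must be accurate for all large $N$, as in \eqref{PWbound}.
For a rule that is tailored to a single value of $N$ we obtain the same order with smaller constants: for all $d$ and $N$,
\begin{equation}\label{main3}
\inf_x\ \E_x W_N^2\geq\frac{\pi}{6}\,\frac{d^3\delta^2}{N^2}
\qquad\hbox{and}\qquad
\sup_x\ \E_x\|x-\widetilde{x}_N\|^2\geq\frac{12}{\pi^2e^2}\,\frac{d^3\delta^2}{N^2}.
\end{equation}
The first of these holds even if the vectors are chosen with advance knowledge of the noise.

Section \ref{background-sec} reviews earlier work and fixes notation.
Section \ref{polytope-sec} bounds the size of $Q_N$ from below, and Section \ref{info-sec} proves two inequalities for a single measurement.
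The lower bounds for general estimators are in Section \ref{lower-sec}, and the longest-side rule is analyzed in Section \ref{upper-sec}.

\section{Background and notation}\label{background-sec}

\subsection{Earlier lower bounds and adaptive measurements}
The lower bounds for \eqref{model} that we know of concern vectors that do not depend on the observations.
Rangan and Goyal \cite{RG} proved that $\liminf_N N^2\E\|x-\widetilde{x}_N\|^2>0$ for every estimator when $x$ is an absolutely continuous random vector.
This settles the dependence on $N$, and Theorem \ref{lower-thm} uses the same assumption on $x$.
Yi and Neykov \cite{YN} obtained design-dependent minimax bounds from Assouad's lemma.
For Gaussian vectors, normalized as in \eqref{model}, their bound on the squared error has order $d^2\delta^2/N^2$.
Baccelli and O'Reilly \cite[Theorem 3.1]{BO} showed that the zero cell of an isotropic Poisson hyperplane tessellation has outer radius of order $d^{3/2}$ divided by the intensity.
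That cell is the large $N$ limit of the rescaled polytope $Q_N-x$ for uniformly random vectors, so the power $d^3$ in \eqref{PWbound} is already visible in their work for this one distribution.

Adaptivity has been studied in several neighboring models.
Arias-Castro, Cand\`es and Davenport \cite{ACD} showed that it helps little for sparse recovery in Gaussian noise.
Their argument bounds Kullback-Leibler divergences between shifted noise laws, and these are infinite for uniform noise.
Filmus, Moran and Nesterova \cite{FMN} study adaptive unit vectors when the bounded noise is adversarial.
If the observer may also choose quantization thresholds adaptively, then the error can decay exponentially in $N$, \cite{BFNPW}.
In \eqref{model} the observer chooses only the direction of a cut, and the noise chooses its position.
Finally, in dimension one a data-dependent stopping time can improve the constant in the risk when the noise density has jumps, \cite{IH}.

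The following nonadaptive design is a useful benchmark.

\begin{example}[A repeated basis]\label{basis-ex}
Let $N=kd$ and measure each vector of an orthonormal basis $k$ times.
Then $Q_N$ is a box.
Summing the one-dimensional formula of \cite[Example 2.1]{PW} over the coordinates gives
$\E W_N^2=14d\delta^2/((k+1)(k+2))$.
The center of the box is the coordinatewise midrange, and its mean squared error is $2d\delta^2/((k+1)(k+2))$.
As $N\to\infty$, these errors are asymptotic to $14d^3\delta^2/N^2$ and $2d^3\delta^2/N^2$.
\end{example}

\subsection{Preliminaries and notation}
We write $h$ for differential entropy, $I(\cdot\,;\cdot)$ for mutual information, and $H(p)=-p\ln p-(1-p)\ln(1-p)$.
See \cite{CT} for their basic properties.

Fix an adaptive rule and let $\F_n=\sigma(\omega,q_1,\dots,q_n)$, so that $\varphi_n$ is $\F_{n-1}$-measurable.
Suppose that $x$ has a density $\rho$ with finite entropy and finite second moment.
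Given $\omega$, the joint density of $(x,q_1,\dots,q_n)$ is $(2\delta)^{-n}\rho(x)\chi_{Q_n}(x)$.
Therefore
\begin{equation}\label{posterior}
\hbox{given $\F_n$, the signal has density proportional to $\rho\chi_{Q_n}$.}
\end{equation}
Define
$$\overline{x}_n=\E[x\,|\,\F_n],\qquad V_n=\E\|x-\overline{x}_n\|^2,\qquad I_n=I(x;q_n\,|\,\F_{n-1}).$$
Every estimator satisfies $\E\|x-\widetilde{x}_n\|^2\geq V_n$.
Since $\overline{x}_n$ is a martingale,
\begin{equation}\label{mart}
V_{n-1}-V_n=\E\|\overline{x}_n-\overline{x}_{n-1}\|^2.
\end{equation}
By the chain rule, $\sum_{n\leq N}I_n=h(x)-h(x\,|\,\F_N)\geq h(x)-h(x-\overline{x}_N)$.
Gaussian vectors have the largest entropy for a given second moment, so
\begin{equation}\label{shannon}
\sum_{n=1}^N I_n\geq h(x)-\frac d2\ln\left(\frac{2\pi e V_N}{d}\right).
\end{equation}

\section{Polytope size for arbitrary measurement vectors}\label{polytope-sec}

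Adaptivity controls the directions of the hyperplanes that bound $Q_N$, but their distances from $x$ are always $\delta\pm\epsilon_n$.
This alone forces $Q_N$ to be large.
To see it we use a continuous version of the random walk that Lovett and Meka \cite{LM} introduced in discrepancy theory.
Let $G$ be a standard normal variable, and for $T>0$ and $|r|\leq\delta$ put
$$g_T(r)=\int_0^T\left(\Pr[\sqrt t\,|G|\geq\delta+r]+\Pr[\sqrt t\,|G|\geq\delta-r]\right)dt.$$

\begin{lemma}\label{walk-lem}
Let $Q_N$ be defined by \eqref{QN} from arbitrary unit vectors $\varphi_n$ and numbers $q_n$.
If $y\in Q_N$, $z\in\R^d$ and $T>0$, then
$$\sup_{u\in Q_N}\|u-z\|^2\geq\|y-z\|^2+dT-\sum_{n=1}^N g_T\big(q_n-\langle y,\varphi_n\rangle\big).$$
\end{lemma}

\begin{proof}
Call $n$ {\em tight} at $u$ if $|\langle u,\varphi_n\rangle-q_n|=\delta$.
Let $\Pi(u)$ be the orthogonal projection onto the vectors that are orthogonal to $\varphi_n$ for every $n$ that is tight at $u$.
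Let $B_t$ be a standard Brownian motion in $\R^d$.
Starting with $\tau=0$ and $X_0=y$, set $X_t=X_\tau+\Pi(X_\tau)(B_t-B_\tau)$ until a new index becomes tight, then let $\tau$ be that time and repeat.
Tight indices stay tight, so there are at most $N$ restarts.
The process $X_t$ is a continuous square-integrable martingale in $Q_N$, and
\begin{equation}\label{walk-eq}
\E\|X_T-z\|^2=\|y-z\|^2+\int_0^T\E\,{\rm rank}\,\Pi(X_t)\,dt.
\end{equation}
The rank is at least $d$ minus the number of tight indices.

Put $r_n=q_n-\langle y,\varphi_n\rangle$.
The index $n$ is tight at $X_t$ exactly when $\langle X_t-y,\varphi_n\rangle$ equals $\delta+r_n$ or $-(\delta-r_n)$.
This scalar martingale has quadratic variation at most $t$, so it is a Brownian motion evaluated at a time that is at most $t$.
By the reflection principle,
$$\Pr[n\hbox{ is tight at }X_t]\leq\Pr[\sqrt t\,|G|\geq\delta+r_n]+\Pr[\sqrt t\,|G|\geq\delta-r_n].$$
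Insert this in \eqref{walk-eq} and recall that $X_T\in Q_N$.
\end{proof}

\begin{theorem}\label{walk-thm}
Let $d,N\geq1$ and fix $x\in\R^d$.
Suppose that the unit vectors $\varphi_n$ and the noise variables $\epsilon_n$ have an arbitrary joint distribution in which each $\epsilon_n$ is uniform on $[-\delta,\delta]$.
Then
\begin{equation}\label{walk1}
\E_x W_N^2\geq\frac{\pi}{6}\,\frac{d^3\delta^2}{N^2}.
\end{equation}
For an adaptive rule and a random signal as in Section \ref{background-sec},
\begin{equation}\label{walk2}
\E W_N^2\geq 2V_N+\frac{\pi}{6}\,\frac{d^3\delta^2}{N^2}.
\end{equation}
\end{theorem}

\begin{proof}
Take $T=\pi d^2\delta^2/(2N^2)$.
Since $\delta\pm\epsilon_n$ is uniform on $[0,2\delta]$,
$$\E\,g_T(\epsilon_n)\leq\int_0^T\frac{\sqrt t\ \E|G|}{\delta}\,dt=\frac{2T}{3\delta}\sqrt{\frac{2T}{\pi}}=\frac{2dT}{3N}.$$
Lemma \ref{walk-lem} with $y=z=x$ gives $\E_xW_N^2\geq dT/3$, which is \eqref{walk1}.

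For \eqref{walk2}, let $x'$ be a conditionally independent copy of $x$ given $\F_N$.
Then $x'$ has the same joint law with $(\omega,q_1,\dots,q_N)$ as $x$ does.
Hence $x'\in Q_N$ almost surely, and each $q_n-\langle x',\varphi_n\rangle$ is uniform on $[-\delta,\delta]$.
Also $\E\|x'-x\|^2=2V_N$.
Now apply Lemma \ref{walk-lem} with $y=x'$ and $z=x$.
\end{proof}

\section{The information in one measurement}\label{info-sec}

In this section $Y$ is a real random variable with a density and finite variance, $\epsilon$ is an independent uniform variable on $[-\delta,\delta]$, and $q=Y+\epsilon$.
The statements below are invariant under translation of $Y$, so we assume $\E Y=0$.
Let $F$ be the distribution function of $Y$, let $\xi(p)=\inf\{t:F(t)\geq p\}$ be its quantile function, and set
$$J=\int_{\R}H(F(t))\,dt.$$

If $\psi$ is absolutely continuous on $[0,1]$, $\psi(0)=\psi(1)=0$, and $\xi\psi'$ is integrable, then
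\begin{equation}\label{quantile}
\int_{\R}\psi(F(t))\,dt=-\int_0^1\xi(p)\psi'(p)\,dp.
\end{equation}
To check this, write $\psi(F(t))=\int_{\{\xi\leq t\}}\psi'$ for $t<0$ and $\psi(F(t))=-\int_{\{\xi>t\}}\psi'$ for $t\geq0$, and use Fubini's theorem.

\subsection{Information and variance}
The bound on $J$ in the next proof is of a type known for cumulative entropies, e.g., \cite{DS}.

\begin{lemma}\label{linear-lem}
We have $\displaystyle I(Y;q)\leq\frac{\pi}{2\sqrt3\,\delta}\sqrt{\Var Y}$.
\end{lemma}

\begin{proof}
The density of $q$ is $P(t)/(2\delta)$, where $P(t)=F(t+\delta)-F(t-\delta)$.
Thus
\begin{equation}\label{info-formula}
I(Y;q)=h(q)-\ln(2\delta)=-\frac1{2\delta}\int_{\R}P(t)\ln P(t)\,dt.
\end{equation}
This is the average over $\tau\in[0,2\delta]$ of the entropy of the cell of the grid $\tau+2\delta\mathbb{Z}$ that contains $Y$.
The cell is determined by the events $\{Y\leq\tau+2\delta k\}$, $k\in\mathbb{Z}$, so its entropy is at most $\sum_kH(F(\tau+2\delta k))$.
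Hence $I(Y;q)\leq J/(2\delta)$.
By \eqref{quantile} and the Cauchy-Schwarz inequality,
$$J=\int_0^1\xi(p)\ln\frac{p}{1-p}\,dp\leq\sqrt{\Var Y}\left(\int_0^1\ln^2\frac{p}{1-p}\,dp\right)^{1/2}.$$
The last integral equals $\pi^2/3$.
\end{proof}

\subsection{Information and the decrease of variance}
An adaptive rule can choose a direction whose variance is far above the average, and then Lemma \ref{linear-lem} says little.
The next lemma involves only the variance that the measurement removes.
These amounts can be summed over $n$ no matter how the directions were chosen.
The lemma plays the role that the identity of Guo, Shamai and Verd\'u \cite{GSV} plays for Gaussian noise, namely it links information to mean squared error.

\begin{lemma}\label{cubic-lem}
If $Y$ takes values in an interval of length $2\delta$, then
\begin{equation}\label{cubic}
I(Y;q)^3\leq\frac{5}{6\delta^2}\,\Var\big(\E[Y\,|\,q]\big).
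\end{equation}
\end{lemma}

\begin{proof}
For $0<p<1$ define
$$b(p)=-\int_0^p\xi(r)\,dr,\qquad w(p)=p(1-p),\qquad\Delta(p)=\frac{b(p)}{w(p)}.$$

\noindent{\em Step I.}
We first compute both sides of \eqref{cubic}.
Suppose that $Y\in[a,a+2\delta]$.
Each observation can be written as $q=t-\delta$ or $q=t+\delta$ with $t\in[a,a+2\delta]$.
At $q=t-\delta$ the density of $q$ is $F(t)/(2\delta)$, and the conditional law of $Y$ is its law given $Y\leq t$, with mean $-b(F(t))/F(t)$.
At $q=t+\delta$ the density is $(1-F(t))/(2\delta)$, and the conditional law is the law given $Y\geq t$, with mean $b(F(t))/(1-F(t))$.
Together with \eqref{info-formula}, this gives
$$I(Y;q)=\frac{J}{2\delta},\qquad\Var\big(\E[Y\,|\,q]\big)=\frac{D}{2\delta},\qquad D=\int_{\R}(w\Delta^2)(F(t))\,dt,$$
where $w\Delta^2$ is taken to be zero at $0$ and $1$.
So \eqref{cubic} is equivalent to
\begin{equation}\label{JD}
J^3\leq\frac{10}{3}D.
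\end{equation}

\noindent{\em Step II.}
Next we express $J$ and $D$ through $\Delta$.
The function $b$ is concave and Lipschitz, and it vanishes at $0$ and $1$.
Hence $\Delta$ is nonnegative, bounded and locally Lipschitz on $(0,1)$, and $w\Delta'=b'-w'\Delta$ is bounded.
It follows that $w\Delta^2$ and $ww'\Delta^3$ are Lipschitz on $[0,1]$ and vanish at both endpoints.
Since $H''=-1/w$ and $bH'$ tends to zero at the endpoints, \eqref{quantile} gives
\begin{equation}\label{JDformulas}
J=\int_0^1b'H'\,dp=\int_0^1\Delta\,dp,\qquad D=\int_0^1b'\,(w\Delta^2)'\,dp.
\end{equation}

\noindent{\em Step III.}
We now bound $D$ from below by completing a square, as in the usual proof of Hardy's inequality.
Almost everywhere,
\begin{align*}
b'\,(w\Delta^2)'&=(w')^2\Delta^3+3ww'\Delta^2\Delta'+2w^2\Delta(\Delta')^2,\\
(ww'\Delta^3)'&=\big((w')^2-2w\big)\Delta^3+3ww'\Delta^2\Delta'.
\end{align*}
Using $(w')^2=1-4w$, we obtain
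$$b'\,(w\Delta^2)'-\frac79\,(ww'\Delta^3)'=2\Delta\left(w\Delta'+\frac{w'\Delta}{6}\right)^2+m\Delta^3,
\qquad m=\frac16+\frac{8w}{9}.$$
The term $(ww'\Delta^3)'$ integrates to zero, and so $D\geq\int_0^1m\Delta^3\,dp$.

\noindent{\em Step IV.}
By \eqref{JDformulas} and H\"older's inequality,
$$J^3\leq\left(\int_0^1m^{-1/2}\,dp\right)^2\int_0^1m\Delta^3\,dp\leq\left(\int_0^1m^{-1/2}\,dp\right)^2D.$$
Since $m=\frac7{18}-\frac89(p-\frac12)^2$,
$$\left(\int_0^1m^{-1/2}\,dp\right)^2=\frac92\arcsin^2\left(\frac2{\sqrt7}\right)<\frac92\,(0.86)^2<\frac{10}{3}.$$
This proves \eqref{JD}.
\end{proof}

\section{Lower bounds for general adaptive rules}\label{lower-sec}

Our first main theorem bounds the logarithmic average of $n^2$ times the mean squared error.
It rests on counting the information needed to reach a given accuracy, an idea familiar from Rissanen's lower bound for accumulated prediction errors \cite{Ri}.

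\begin{theorem}\label{lower-thm}
Let $d\geq1$ and let $x\in\R^d$ be an absolutely continuous random vector.
For every adaptive rule, all estimators $\widetilde{x}_n$, and every $n_0\geq1$,
\begin{align}
\liminf_{N\to\infty}\ \frac1{\ln N}\sum_{n=n_0}^Nn\,\E\|x-\widetilde{x}_n\|^2&\geq\frac35\,d^3\delta^2, \label{lower1}\\
\liminf_{N\to\infty}\ \frac1{\ln N}\sum_{n=n_0}^Nn\,\E W_n^2&\geq\left(\frac65+\frac\pi6\right)d^3\delta^2. \label{lower2}
\end{align}
\end{theorem}

\begin{proof}
\noindent{\em Step I.}
We begin by localizing the signal.
Partition $\R^d$ into countably many Borel sets of diameter at most $2\delta$, on each of which the density of $x$ is bounded.
The expectations in \eqref{lower1} and \eqref{lower2} are convex combinations of the expectations given that $x$ lies in one of these sets.
By Fatou's lemma it is enough to treat each conditional law.
We therefore assume that $x$ has a bounded density that vanishes outside a set of diameter at most $2\delta$.
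In particular, $h(x)$ and $V_0$ are finite.

Let $S_N=\sum_{n=1}^NnV_n$.
It suffices to prove that
\begin{equation}\label{goal}
\liminf_{N\to\infty}\frac{S_N}{\ln N}\geq\frac35\,d^3\delta^2.
\end{equation}
Indeed, the terms of $S_N$ with $n<n_0$ are finite, so \eqref{goal} implies \eqref{lower1}, and together with \eqref{walk2} it implies \eqref{lower2}.

\noindent{\em Step II.}
We next consider a single measurement.
Condition on $\F_{n-1}$ and put $Y=\langle x,\varphi_n\rangle$.
By \eqref{posterior}, $Y$ has a density and lies in an interval of length $2\delta$, and $\epsilon_n$ is independent of $x$.
Let $i_n$ be the mutual information of $Y$ and $q_n$ under this conditional law.
The observation $q_n$ depends on $x$ only through $Y$, so $\E\,i_n=I_n$.
Since $\E[Y\,|\,\F_n]=\langle\overline{x}_n,\varphi_n\rangle$, Lemma \ref{cubic-lem} gives
$$i_n^3\leq\frac5{6\delta^2}\,\E\big[\langle\overline{x}_n-\overline{x}_{n-1},\varphi_n\rangle^2\,\big|\,\F_{n-1}\big].$$
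Take expectations, and use Jensen's inequality, $\|\varphi_n\|=1$ and \eqref{mart}, to get
\begin{equation}\label{step}
I_n^3\leq\frac5{6\delta^2}\,(V_{n-1}-V_n).
\end{equation}

\noindent{\em Step III.}
Now we sum \eqref{step} with weights.
Summation by parts gives
$$\sum_{n=2}^Nn(n-1)(V_{n-1}-V_n)=2S_{N-1}-N(N-1)V_N\leq2S_N.$$
By H\"older's inequality and \eqref{step},
\begin{align}
\left(\sum_{n=2}^NI_n\right)^3&\leq\left(\sum_{n=2}^Nn(n-1)I_n^3\right)\left(\sum_{n=2}^N\frac1{\sqrt{n(n-1)}}\right)^2\notag\\
&\leq\frac5{3\delta^2}\,S_N\,(1+\ln N)^2. \label{holder}
\end{align}

\noindent{\em Step IV.}
Finally, we bound the total information from below.
We may assume that the lower limit in \eqref{goal} is finite, and we let $N\to\infty$ along a sequence that attains it.
Since $V_n$ is nonincreasing, $V_N\leq2S_N/N^2=O(N^{-2}\ln N)$.
Also $I_1$ is finite by \eqref{step}.
Hence \eqref{shannon} gives
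$$\sum_{n=2}^NI_n\geq d\ln N-O(\ln\ln N).$$
Insert this in \eqref{holder} and divide by $\ln^3N$ to obtain \eqref{goal}.
\end{proof}

\begin{corollary}\label{ae-cor}
For every adaptive rule and all estimators $\widetilde{x}_N$, Lebesgue almost every $x\in\R^d$ satisfies
\begin{align*}
\limsup_{N\to\infty}N^2\,\E_x\|x-\widetilde{x}_N\|^2&\geq\frac35\,d^3\delta^2,\\
\limsup_{N\to\infty}N^2\,\E_xW_N^2&\geq\left(\frac65+\frac\pi6\right)d^3\delta^2.
\end{align*}
\end{corollary}

\begin{proof}
Suppose that the first inequality fails on a set of positive measure.
Then there are $K<\frac35d^3$, an integer $n_0$, and a bounded set $A$ of positive measure such that
$n^2\E_x\|x-\widetilde{x}_n\|^2\leq K\delta^2$ for all $x\in A$ and $n\geq n_0$.
Taking $x$ uniform on $A$ contradicts \eqref{lower1}.
The second inequality follows from \eqref{lower2} in the same way.
\end{proof}

An exceptional set is unavoidable in the first inequality, because a constant estimator makes no error at one signal.
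The next result applies to each $N$ separately, and so it covers rules that know the number of measurements in advance.
With \eqref{walk1} it proves \eqref{main3}.

\begin{theorem}\label{fixed-thm}
Let $d,N\geq1$.
For every adaptive rule and every estimator $\widetilde{x}_N$,
$$\sup_{x\in\R^d}\E_x\|x-\widetilde{x}_N\|^2\geq\frac{12}{\pi^2e^2}\,\frac{d^3\delta^2}{N^2}.$$
\end{theorem}

\begin{proof}
Let $x$ have independent centered normal coordinates with standard deviation $s=2\sqrt3\,d\delta/(\pi N)$.
By \eqref{posterior}, the law of $x$ given $\F_{n-1}$ is this Gaussian law conditioned on a convex set.
The Brascamp-Lieb inequality \cite{BL} states that under such a law the variance of $\langle x,\varphi\rangle$ is at most $s^2\|\varphi\|^2$ for every $\varphi\in\R^d$.
Lemma \ref{linear-lem} therefore gives $I_n\leq\pi s/(2\sqrt3\,\delta)=d/N$.
Since $h(x)=\frac d2\ln(2\pi es^2)$, it follows from \eqref{shannon} that $V_N\geq e^{-2}ds^2$, which is the stated bound.
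\end{proof}

The same proof works for vectors of any length with $\sum_{n\leq N}\E\|\varphi_n\|\leq N$.
In particular, it raises the order $d^2$ in the Gaussian bound of \cite{YN} to $d^3$.
That paper refers to an appendix arguing that its Gaussian bound is sharp.
We have not examined the argument, but that conclusion is incompatible with the bound just proved.

\section{Exact error of the longest-side rule}\label{upper-sec}

Let $e_1,\dots,e_d$ be the standard basis.
If only these vectors are used, and each is used at least once, then $Q_n$ is a box.
The {\em longest-side rule} spends its first $2d$ measurements on measuring each $e_j$ twice.
After that it takes $\varphi_{n+1}=e_j$, where $j$ is the first index of a longest side of $Q_n$.
It is a relative of Kakutani's procedure of repeatedly splitting the longest interval of a partition, see \cite{Py}.
The rule needs to store only the $2d$ endpoints of the sides.

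\begin{theorem}\label{upper-thm}
Use the longest-side rule and let $\widetilde{x}_N$ be the center of $Q_N$.
For all $d\geq1$, $N\geq2d$ and $x\in\R^d$,
$$\E_x\|x-\widetilde{x}_N\|^2=\frac{d(d+1)(2d+1)\,\delta^2}{3(N+1)(N+2)}
\quad\hbox{and}\quad
\E_xW_N^2=\frac{7d(d+1)(2d+1)\,\delta^2}{3(N+1)(N+2)}.$$
\end{theorem}

\begin{proof}
By scaling we may assume that $2\delta=1$.
Write
$$Q_N-x=\prod_{j=1}^d[-a_j,b_j],\qquad Z_N=(a_1,b_1,\dots,a_d,b_d).$$
For $z=(a_1,b_1,\dots,a_d,b_d)\in[0,\infty)^{2d}$ let $L(z)=\max_j(a_j+b_j)$, and let $\Omega=\{z : L(z)\leq1\}$.

\noindent{\em Step I.}
We show by induction that for $N\geq2d$,
\begin{equation}\label{density}
\hbox{$Z_N$ has density proportional to $(1-L(z))^{N-2d}$ on $\Omega$.}
\end{equation}
Measuring $e_j$ with noise $\epsilon$ replaces $(a_j,b_j)$ by $(\min(a_j,1-U),\min(b_j,U))$, where $U=\epsilon+\frac12$ is uniform on $[0,1]$.
After two measurements of $e_j$, the pair is $(1-\max(U,U'),\min(U,U'))$, which is uniform on the triangle $\{a,b\geq0,\ a+b\leq1\}$.
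This proves \eqref{density} for $N=2d$.

Suppose that $Z_N$ has density $f(L(z))$ on $\Omega$.
Then the longest side is almost surely unique, and we call its index $j$.
The events $\{U<b_j\}$ and $\{1-U<a_j\}$ are disjoint because $a_j+b_j\leq1$.
So with probability $1-L$ the state does not change.
Otherwise exactly one of $a_j,b_j$ is lowered, and for each of the two the transition density is $1$ between zero and its old value.

Now fix $z\in\Omega$ and one of its $2d$ entries.
The states that can move to $z$ by lowering this entry are obtained by raising it until the side to which it belongs has some length $\ell\in(L(z),1]$.
Such a state has density $f(\ell)$.
Hence the density of $Z_{N+1}$ at $z$ is
$$(1-L(z))f(L(z))+2d\int_{L(z)}^1f(\ell)\,d\ell.$$
If $f(\ell)$ is proportional to $(1-\ell)^k$, then this is proportional to $(1-L(z))^{k+1}$.
This proves \eqref{density}.

\noindent{\em Step II.}
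We reduce the computation to $N=2d$.
The function $L$ is homogeneous of degree one.
By \eqref{density}, the variables $L(Z_N)$ and $Z_N/L(Z_N)$ are independent, the law of the second does not depend on $N$, and the first has density proportional to $\ell^{2d-1}(1-\ell)^{N-2d}$ on $[0,1]$.
The second moment of this beta law is $2d(2d+1)/((N+1)(N+2))$.
Thus every continuous function $\Phi$ that is homogeneous of degree two satisfies
\begin{equation}\label{homog}
\E\,\Phi(Z_N)=\frac{(2d+1)(2d+2)}{(N+1)(N+2)}\ \E\,\Phi(Z_{2d}).
\end{equation}

\noindent{\em Step III.}
We apply \eqref{homog} to
$$\|x-\widetilde{x}_N\|^2=\sum_{j=1}^d\frac{(a_j-b_j)^2}{4}\qquad\hbox{and}\qquad W_N^2=\sum_{j=1}^d\max(a_j,b_j)^2.$$
A uniform point of the triangle can be written as $(RU,R(1-U))$, where $U$ is uniform on $[0,1]$, $R$ is independent of $U$, and $\E R^2=\frac12$.
Since $\E(U-\frac12)^2=\frac1{12}$ and $\E\max(U,1-U)^2=\frac7{12}$, the two sums have expectations $d/24$ and $7d/24$ when $N=2d$.
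Multiplying \eqref{homog} by $4\delta^2$ to undo the scaling gives the theorem.
\end{proof}

For $d=1$ the formula for $W_N$ reduces to that of \cite[Example 2.1]{PW}.
Corollary \ref{ae-cor} and Theorem \ref{upper-thm} together give the following.

\begin{corollary}
The bounds \eqref{main1} and \eqref{main2} hold for every $d\geq1$.
In particular,
$$\frac35\leq\liminf_{d\to\infty}\frac{K_d}{d^3}\leq\limsup_{d\to\infty}\frac{K_d}{d^3}\leq\frac23.$$
\end{corollary}

If \eqref{JD} held with the constant $3$, then the proof of Theorem \ref{lower-thm} would give $\frac23$.
Uniform $Y$, which is the case that arises for boxes, has $J^3=3D$.
For normal $Y$, however, numerical integration gives $J^3\approx3.26D$.
So sharpening Lemma \ref{cubic-lem} cannot close the gap, and we do not know whether oblique directions can beat the constant $\frac23$.

As $d\to\infty$, the longest-side rule improves both constants of Example \ref{basis-ex} by a factor of three.
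We end by comparing it with the random vectors in \eqref{PWbound}.

\begin{example}[Uniformly random vectors]\label{compare-ex}
Let $d\geq2$ and let the $\varphi_n$ be i.i.d. and uniform on $\mathbb{S}^{d-1}$.

Suppose that some estimators satisfy $\limsup_NN^2\E_x\|x-\widetilde{x}_N\|^2<K\delta^2$ for every $x$.
As in Corollary \ref{ae-cor}, we can take $x$ uniform on a bounded set of positive measure so that $V_n\leq K\delta^2/n^2$ for all large $n$.
By \eqref{posterior}, the conditional covariance of $x$ given $\F_{n-1}$ is independent of $\varphi_n$.
Hence $\E\Var(\langle x,\varphi_n\rangle\,|\,\F_{n-1})=V_{n-1}/d$.
Now \eqref{shannon}, Lemma \ref{linear-lem} and Jensen's inequality give
$$d\ln N-O(1)\leq\sum_{n=1}^NI_n\leq\frac{\pi}{2\sqrt3}\sqrt{\frac Kd}\,\ln N+O(1).$$
Thus $K\geq12d^3/\pi^2>1.21d^3$.
The longest-side rule achieves $(\frac23+o(1))d^3$.

For the worst case error we use the sampling argument of G\"artner and Welzl \cite{GW}.
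Let $N\geq d$ and let $v_N$ maximize the first coordinate on $Q_N-x$.
Almost surely the constraints are in general position, so exactly $d$ of the first $N+1$ measurements have the property that deleting them individually changes the maximizer $v_{N+1}$.
By exchangeability, $\Pr[v_{N+1}\neq v_N]=d/(N+1)$.
This event occurs only if $v_N$ violates the last constraint, which has probability at most $\mu_d\,\E\|v_N\|/(2\delta)$, where $\mu_d=\E|\langle e_1,\varphi_1\rangle|$.
Since $\|v_N\|\leq W_N$ and $\mu_d^2\sim2/(\pi d)$,
$$\E W_N^2\geq\frac{4d^2\delta^2}{\mu_d^2(N+1)^2}=(2\pi+o(1))\,\frac{d^3\delta^2}{(N+1)^2}\qquad\hbox{as }d\to\infty.$$
The corresponding constant for the longest-side rule is $\frac{14}{3}+o(1)$.
\end{example}

\end{document}
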